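\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\tO}{\widetilde{O}}

\title{Fair Range Clustering in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{fair range clustering}, the $n$ points of a metric space are divided into groups, and one must choose $k$ centers of small $\ell_p$-cost so that the number of centers from each group lies in a prescribed interval. Hotegni, Mahabadi and Vakilian gave a polynomial-time constant factor approximation by LP rounding. For every fixed $p\in[1,\infty)$, we give a constant factor approximation that runs in $\tO(nk)$ time, for all $k$ and any number of groups. Up to polylogarithmic factors, this matches the $\Omega(nk)$ lower bound for unconstrained $k$-median. The approximation ratios improve as well. We obtain $12/5+\eps$ for fair range $k$-median and $15/2+\eps$ for fair range $k$-means, where the best published polynomial-time ratios are $7.081$ and $256$.
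\end{abstract}

\section{Introduction}
The centers of a clustering are often used as a summary of the data. When the data describes people, the summary should represent each demographic group adequately. \citet{kam} modeled this by fixing the number of centers taken from each group. Exact quotas can make the clustering much more expensive, so \citet{nnj} and \citet{hmv} replaced them with intervals.

Formally, we are given a metric space $(P,d)$ on $n$ points, a partition $P=P_1\uplus\dots\uplus P_\ell$, an integer $k$, and integer ranges $[\alpha_i,\beta_i]$. A set $C\subseteq P$ is \emph{feasible} if $|C|=k$ and $\alpha_i\le|C\cap P_i|\le\beta_i$ for all $i$. We minimize $\cost(C)=\sum_{v\in P}d(v,C)^p$, the $p$-th power of the $\ell_p$-objective, and write $\opt$ for the minimum. The cases $p=1$ and $p=2$ are fair range $k$-median and $k$-means.

The main theorem of \citet{hmv} is a polynomial-time constant factor approximation of the $\ell_p$-objective for every $p$. They also observe that the problem is a special case of clustering under a matroid constraint. This gives the ratio $7.081$ for $p=1$ \citep{kls} and $16^p$ for the cost when $p>1$ \citep{vy}; see \citet{funk} for a recent account. The advantage of their own algorithm is speed: they report $O(n^{1.5}k^{1.5})$ time for its linear programs. The known lower bound is smaller. Any constant factor approximation needs $\Omega(nk)$ time, already for $k$-median with a single group \citep{mp}.

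\paragraph{Our contributions.}
We close this gap and reduce the approximation ratios at the same time. Distance queries and arithmetic operations have unit cost, and distances between distinct points are scaled to lie in $[1,\Phi]$. We treat $p$ and $\eps$ as constants, and $\tO$ hides factors polynomial in $\log(n\Phi)$.

\begin{theorem}\label{thm:main}
Fix $p\in[1,\infty)$ and $\eps>0$. There is a randomized algorithm for fair range clustering that runs in $\tO(nk)$ time, for all $k$ and $\ell$, and always returns a feasible set $C$. With high probability, $\cost(C)\le(\rho+\eps)\cdot\opt$, where
\[
\rho=\tfrac{12}{5}\ \text{ if } p=1,\qquad \rho=\tfrac{15}{2}\ \text{ if } p=2,\qquad \rho=(2+\sqrt5)^p\ \text{ otherwise.}
\]
\end{theorem}

The algorithm solves no linear program. It is an ascending auction in which points bid for centers, and a newly bought center evicts a cheaper one when the ranges require it. The ratio comes from a dual fitting argument that averages the bids over several moments of the auction.

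A direct implementation would make about $k^2$ purchases and recompute about $nk$ bids for each. Two ideas remove the two excess factors of $k$. First, a purchase comes with a \emph{lease}, which lets an evicted center be replaced by a nearby one without recomputing any bids. This leaves $\tO(k)$ recomputations. Second, we estimate the total bids of all candidates in $\tO(n)$ time, by summing exactly over coarse distances and sampling a correction. The sampling weights are learned over polylogarithmically many runs of the auction. Section~\ref{sec:description} constructs the estimates, and Section~\ref{sec:auction} presents the auction and proves the theorem.

\paragraph{Other related work.}
The first constant factor approximation for matroid median is due to \citet{kknss}, and \citet{swamy} obtained the ratio $8$. For the $k$-center objective with exact quotas, \citet{jnn} give a $3$-approximation in $O(nk)$ time. Ratios better than ours are known if time exponential in $k$ is allowed \citep{tgoo}. Without constraints, $k$-median is hard to approximate within less than $1+2/e$ \citep{jms}, and a recent preprint gives a matching algorithm \citep{openai}.

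\begin{remark}
Several of our ingredients are known. The bids follow the greedy facility location algorithm of \citet{jms}, with scaled distances as in \citet{ccgglw}. Ascending auctions go back to \citet{kc}, and \citet{fkl} study auctions whose bidders keep an item until they are outbid. Evicting the cheapest element of a circuit is the exchange rule of \citet{bhk}; see \citet{hk} for auctions for matroid intersection. Our coreset follows \citet{chen} and \citet{css}, the coarse distances come from the decomposition of \citet{ls}, and the learning rule is the two-expert update of \citet{ekmw} and \citet{snl}.
\end{remark}

\section{Description of Our Algorithm}\label{sec:description}
Assume that the instance is feasible, that $1\le k<n$, and that $\eps\le1/10$. We prove the ratio $(1+O(\eps))\rho$, which suffices after rescaling $\eps$. We write $z^+=\max\{z,0\}$.

Call $S\subseteq P$ \emph{independent} if $|S\cap P_i|\le\beta_i$ for all $i$ and $\sum_i\max\{|S\cap P_i|,\alpha_i\}\le k$. These sets form a matroid whose bases are the feasible sets \citep{elh,hmv}. A \emph{facility} is a point $u$ for which $\{u\}$ is independent, and $F$ is the set of facilities.

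\subsection{Reducing the number of clients}
\begin{lemma}\label{lem:coreset}
In $\tO(nk)$ time we can compute $D\subseteq P$ of size $\tO(k)$ and positive weights $w$ of total $n$ such that, with high probability, $\sum_{v\in D}w(v)d(v,C)^p=(1\pm O(\eps))\cost(C)$ for all sets $C$ of $k$ points.
\end{lemma}
\begin{proof}
The sampling algorithm of \citet{av} takes $O(nk)$ time and returns $k$ centers whose expected cost is $O(\log 2k)$ times the unconstrained optimum. Let $A$ be the best of $O(\log n)$ runs. With high probability, $\cost(A)\le K\cost(C)$ for all $C$, where $K=O(\log 2k)$.

Split $P\setminus A$ into rings according to the nearest center in $A$ and the value of $\lfloor\log_2 d(v,A)\rfloor$. Let $M$ be at least the number of rings. From a ring $Y$ with distances in $[\Delta,2\Delta)$, draw $m_Y=\lceil M|Y|\Delta^p/\cost(A)\rceil$ independent uniform samples, each of weight $|Y|/m_Y$. There are at most $2M$ samples. Add the points of $A$ with weight $1$, and merge repeated points.

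Fix $C$. If the center of a ring is farther than $2\Delta/\eps$ from $C$, then all its points have the same cost up to a factor $1+O(\eps)$, and its samples have the right total weight. A sample from any other ring contributes at most $(4/\eps)^p\cost(A)/M$. By Hoeffding's inequality, the sum of these contributions deviates from its mean by more than $\eps\cost(A)/K$ with probability at most $2e^{-\Omega(M/K^2)}$. Some $M=\tO(k)$ therefore allows a union bound over the at most $n^k$ sets $C$.
\end{proof}

We call the points of $D$ \emph{clients} and put $m=|D|$. From now on, $\cost$ and $\opt$ refer to the weighted clients. We try all $O(\log(n\Phi))$ relevant powers of two, so we may assume that we know $U$ with $U\le\opt\le2U$. The \emph{price increment} is $\delta=\eps U/k$.

\subsection{Constructing fast estimates of the bids}
Let $\tau=2$ if $p\in\{1,2\}$ and $\tau=2+\sqrt5$ otherwise, so that $\tau^p\le\rho$. A unit of demand with current radius $r$ offers a facility at distance $t$ the \emph{bid}
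\[
b(r,t)=\big(r^p-(\tau t)^p\big)^+.
\]
We evaluate bids at two upper bounds on the true distance. The \emph{fine} distance is $\hat d=(1+3\eps)d$. The \emph{coarse} distance $\bar d$ is given by the next lemma.

\begin{lemma}\label{lem:coarse}
In $\tO(nm)$ time we can construct $\bar d$ on $D\times F$ with $\hat d\le\bar d\le\Gamma d$, where $\Gamma=O(\log^2 n)$, and a data structure with the following property. Given $r\colon D\to[0,\Phi]$, it computes $\sum_v w(v)\,b(r(v),\bar d(v,u))$ for all $u\in F$ in total time $\tO(n)$.
\end{lemma}
\begin{proof}
Let $\Lambda=4\log_2m+2$. For each scale $\Delta=\Lambda^i$ with $0\le i\le\lceil\log_\Lambda\Phi\rceil$, partition $D$ into clusters in phases. Within a phase, take an available client and grow a ball of available clients around it in steps of $2\Delta$, until the next step would at most double its size. The ball becomes a cluster, and the clients that the next step would add are postponed to the next phase. Each phase clusters at least half of its clients, so there are $O(\log 2m)$ phases. Clusters have diameter at most $4\Delta\log_2m$, and clusters of the same phase are more than $2\Delta$ apart.

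Let $N_i(v)$ be the set of facilities within distance $\Lambda^i$ of the cluster of $v$ at scale $\Lambda^i$. It contains all facilities within $\Lambda^i$ of $v$ and none farther than $\Lambda^{i+1}$, so $N_i(v)\subseteq N_{i+1}(v)$. For $u\ne v$, set $\bar d(v,u)=2\Lambda^{i+1}$ for the least $i$ with $u\in N_i(v)$, and set $\bar d(v,v)=0$. Then $2d\le\bar d\le2\Lambda^2d$. For $u\neq v$,
\[
b(r(v),\bar d(v,u))=\sum_{i:\,u\in N_i(v)}\Big(b(r(v),2\Lambda^{i+1})-b(r(v),2\Lambda^{i+2})\Big).
\]
To answer a query, sum the weighted differences within each cluster. Each facility then adds the sums of at most one cluster per phase and scale, and corrects the term $v=u$ if there is one.
\end{proof}

For $x\in[0,1]^{D\times F}$, the \emph{total bid} for $u$ mixes the two distances:
\[
B^x_u(r)=\sum_{v\in D}w(v)\Big(x_{vu}\,b(r(v),\hat d(v,u))+(1-x_{vu})\,b(r(v),\bar d(v,u))\Big).
\]
We write $B^0_u$ and $B^1_u$ for the all-zero and all-one choices of $x$. Put $\rho'=\rho+\eps$, $\eta=\eps/\Gamma^p$, and
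\[
c_{vu}=\rho'w(v)\hat d(v,u)^p,\qquad \bar c_{vu}=\rho'w(v)\bar d(v,u)^p,\qquad \sigma_u=\eta\sum_v x_{vu}\bar c_{vu}.
\]

\begin{lemma}\label{lem:estimate}
Fix $x$. After $\tO(nm)$ preprocessing time, given any $r\colon D\to[0,\Phi]$, we can compute in $\tO(n)$ time estimates $(V_u)_{u\in F}$ that with high probability satisfy
\begin{equation}\label{eq:estimate}
\max\{B^0_u(r),\,B^x_u(r)-\sigma_u\}\le V_u\le B^1_u(r).
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:coarse} gives $B^0_u(r)$, which equals $B^x_u(r)$ if $\sigma_u=0$. Otherwise, draw $v$ with probability proportional to $x_{vu}\bar c_{vu}$, using precomputed prefix sums. The variable
\[
w(v)\big(b(r(v),\hat d(v,u))-b(r(v),\bar d(v,u))\big)/\bar c_{vu}
\]
lies in $[0,1]$ and has mean $\eta(B^x_u(r)-B^0_u(r))/\sigma_u$. By Hoeffding's inequality, $O(\eta^{-2}\log(n\Phi))$ fresh samples give an estimate $Y$ of $B^x_u(r)-B^0_u(r)$ with error at most $\sigma_u/2$. Return $V_u=B^0_u(r)+(Y-\sigma_u/2)^+$.
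\end{proof}

Every call uses fresh samples, so we may assume that \eqref{eq:estimate} holds in all calls, even though $r$ is chosen adaptively.

\section{Auction Algorithm}\label{sec:auction}
We fix $x$ until Section~\ref{sec:learn}.

\paragraph{Prices.}
The auction keeps an independent set $S$ and a purchase price $\pi(u)\in\{\delta,2\delta,\dots\}$ for each $u\in S$. The \emph{price} $f(u)$ of a facility is $\pi(u)$ if $u\in S$, and is $0$ if $u\notin S$ and $S+u$ is independent. Otherwise $S+u$ has a unique circuit, and $f(u)$ is the least purchase price among its other elements. To \emph{buy} $u\notin S$, we add it to $S$ with $\pi(u)=f(u)+\delta$ and evict a cheapest other element of its circuit, if it has one. For a set, $\pi(\cdot)$, $f(\cdot)$ and $w(\cdot)$ denote sums.

\begin{lemma}\label{lem:prices}
Prices never decrease, and each purchase raises $\pi(S)$ by $\delta$. Just after an eviction, the price of the evicted facility exceeds its last purchase price by at most $\delta$. Every independent set $O$ has $f(O)\le\pi(S)$. Price queries and purchases take $O(\log 2k)$ time.
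\end{lemma}
\begin{proof}
For $z>0$ let $S_z=\{u\in S:\pi(u)\ge z\}$. Then $f(u)\ge z$ exactly when $S_z$ spans $u$. Consider a purchase of $u$. For $z\le f(u)$, it exchanges two elements of a circuit contained in $S_z+u$, so the span of $S_z$ is unchanged. For $z>f(u)$, nothing leaves $S_z$. Hence prices never decrease. The evicted facility had purchase price $\pi(u)-\delta$, and its circuit now contains $u$. This gives the next two claims. An independent set has at most $|S_z|$ elements of price at least $z$, and integrating over $z$ gives $f(O)\le\pi(S)$.

Let $u\in P_i\setminus S$ with $S+u$ dependent. If $|S\cap P_i|=\beta_i$, the circuit is $(S\cap P_i)+u$. Otherwise it consists of these points and all sets $S\cap P_{i'}$ of size greater than $\alpha_{i'}$. So it suffices to keep counters, a heap for each group, and a heap of the minima of the groups that exceed their lower bounds.
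\end{proof}

\paragraph{Leases.}
Each facility of $S$ is held by its own \emph{active lease}. Every lease has a fixed \emph{origin} in $F$, and $Z$ denotes the set of origins of the active leases. For a level $h\in[0,\Phi]$, the \emph{radius function} is $r_h(v)=\min\{h,d(v,Z)\}$. It is defined on all of $P$ and is $1$-Lipschitz.

A lease is created from a radius function $r$, estimates $V$ for $r$, and an origin $s$ with $V_s>0$. Some client bids for $s$, so $r(s)>0$. Define
\begin{gather*}
G=r(s)/10,\qquad R=\eps G/4,\\
X=\{v\in D:r(v)>\tau(1+2\eps)d(v,s)\},\qquad I=\{v\in D:d(v,s)\le R\}\subseteq X.
\end{gather*}
If $w(I)\ge w(X)/2$, the lease is \emph{wide} and its \emph{menu} is $Q=\{u\in F:d(u,s)\le2R\}$. Otherwise it is \emph{narrow} and $Q=\{s\}$. The lease may buy any $u\in Q$ for at most $V_u$ plus its \emph{allowance} $\frac\eps2w(X)R^p$. None of these data change during its life. For a lease $L$ we denote them by $r^L,V^L,s_L,G_L$, and so on.

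A point is \emph{near} $L$ if $L$ is wide and the point is within distance $G_L$ of $s_L$. A facility is \emph{eligible} if it is farther than $2G_L$ from $s_L$ for every active wide lease $L$. To \emph{test} a level $h$, we compute estimates $V$ for $r_h$. The test succeeds if some eligible $s$ has $V_s\ge f(s)+\delta$. It always fails at $h=0$.

\begin{algorithm}[!ht]
\begin{algorithmic}[1]
\STATE $S\leftarrow\emptyset$, with no active leases
\LOOP
\STATE \textbf{if} the test fails at $h=\Phi$, extend $S$ to a feasible set $C$ and \textbf{return} $C$
\STATE by bisection, find $h'<h$ with $h^p-h'^p\le\delta/n$ such that the test failed at $h'$ and succeeded at $h$, with estimates $V$ and facility $s$
\STATE create an active lease $L$ from $r_h$, $V$ and $s$
\WHILE{some active lease $L$ holds no facility}
\STATE choose $u\in Q_L$ that minimizes the \emph{excess} $f(u)+\delta-V^L_u$
\STATE \textbf{if} the excess is at most the allowance of $L$, then $L$ buys $u$; \textbf{else} $L$ ends
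\ENDWHILE
\ENDLOOP
\end{algorithmic}
\caption{Auction with Leases.}\label{alg:auction}
\end{algorithm}

A \emph{round} is an iteration of the outer loop. Its radius function is $r_h$, with $h=\Phi$ in the last round. We identify each lease with the round that created it. At any time, at most one active lease holds no facility.

\begin{observation}\label{obs:lease}
Let $L$ be a lease with data $s,G,R,X,Q$.
\begin{enumerate}[label=(Q\arabic*),leftmargin=*]
\item\label{q1} If a point $v$ is not near $L$, then $\hat d(v,u)\ge(1+2\eps)d(v,s)$ and $d(v,u)\le(1+\eps)d(v,s)$ for all $u\in Q$.
\item\label{q2} If a client $v$ is near $L$, then $b(r^L(v),\hat d(v,u))>0$ for all $u\in Q$. Every client for which this bid is positive for some $u\in Q$ lies in $X$. Every $v\in X$ has $\frac23r^L(s)\le r^L(v)\le2r^L(s)$.
\item\label{q3} Let $L$ be wide and active at the start of a later round with radius function $r$. If $d(u,s)\le2G$ and $r(v)>2d(v,u)$, then $r(v)\le r^L(v)$.
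\item\label{q4} Let $L'$ be created while $L$ is active, and let $u\in Q_{L'}$. Then $u\notin Q$ and $u$ is not near $L$. Every client $v$ near $L$ has $r^{L'}(v)\le2d(v,u)$, and hence $v\notin X_{L'}$.
\end{enumerate}
\end{observation}
\begin{proof}
\ref{q1}: Either $u=s$, or $d(u,s)\le2R\le\frac\eps2d(v,s)$.

\ref{q2}: A near client has $r^L(v)\ge9G$ and $\tau\hat d(v,u)<6G$, and it lies in $X$. A bidder that is not near lies in $X$ by \ref{q1}. Finally, $v\in X$ implies $|r^L(v)-r^L(s)|\le d(v,s)<r^L(v)/2$.

\ref{q3}: We have $2d(v,u)<r(v)\le d(v,s)\le d(v,u)+2G$. Thus $r(v)\le d(v,s)<4G$, while $r^L(v)>6G$.

\ref{q4}: Let $y=d(s,s_{L'})\ge r^{L'}(s_{L'})>0$. Then $2R_{L'}\le y/200$, so $d(s,u)>3y/4$. This settles the narrow case. If $L$ is wide, then $y>2G$ by eligibility, so $d(s,u)>3G/2$. A client near $L$ then has $r^{L'}(v)\le G<2d(v,u)$.
\end{proof}

In particular, the menus of the active leases are disjoint, so no lease tries to buy a facility that is already in $S$.

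\subsection{Constructing a dual solution}
Clients of one optimal cluster may pay for facilities in different rounds, and the bids of a single round need not cover all their payments. The next lemma finds an average of rounds that does. It concerns only real numbers, and it determines the value of $\rho$. We prove it in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:average}
Let $E_1,\dots,E_q\ge0$ and let $J$ be a finite set. Each $j\in J$ has an index $i(j)\in[q]$ and nonnegative numbers $d_j,e_j,r_{j1},\dots,r_{jq}$; write $r_j=r_{j,i(j)}$. Suppose that every index occurs and that, for all $j$,
\begin{enumerate}[label=(\alph*)]
\item $|r_{ji}-E_i|\le d_j$ for all $i$;
\item $E_i\le d_j+e_j$ for all $i>i(j)$;
\item $\tau e_j\le r_j$ and $\psi_j:=r_j^p-(\tau^p-1)e_j^p-\rho d_j^p>0$.
\end{enumerate}
Then $E_{i(j)}>d_j+e_j$ for all $j$. Moreover, there is a probability vector $\lambda$ such that $\psi_j\le\sum_i\lambda_i\,b(r_{ji},d_j)$ for all $j$.
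\end{lemma}

\begin{lemma}\label{lem:dual}
Consider the state at the start of any round, and let $r$ be the radius function of that round. In $O(km)$ time we can compute nonnegative numbers $\kappa_v,a_v$ for $v\in D$ with the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{p1} If $v$ is near no active lease, then $\kappa_v=r(v)$. In the last round, $d(v,C)\le(1+\eps)\kappa_v$ for all $v$.
\item\label{p2} $\sum_vw(v)\kappa_v^p+\pi(S)\le\sum_va_v$.
\item\label{p3} For every $o\in F$,
\[
\sum_v\Big(x_{vo}(a_v-c_{vo})^++(1-x_{vo})(a_v-\bar c_{vo})^+\Big)\le f(o)+2\delta+\sigma_o.
\]
The same inequality holds with both $x$ and $\sigma_o$ replaced by $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1. Charging the clients.}
Let an active lease $L$ hold $u_L$, and let $z_L=(\pi(u_L)-V^L_{u_L})^+$, which is at most its allowance.
\begin{itemize}[leftmargin=*]
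\item If $L$ is narrow, put $e^L_v=(1+\eps)d(v,s_L)$ and $y^L_v=0$.
\item If $L$ is wide, put $e^L_v=\hat d(v,u_L)$. Put $y^L_v=z_L/w(I_L)\le\eps R_L^p$ for $v\in I_L$, and $y^L_v=0$ otherwise.
\end{itemize}
Let $\tilde r^L_v=(r^L(v)^p+y^L_v)^{1/p}$. For $v\in I_L$ we have $\tilde r^L_v\le r^L(v)+R_L\le10G_L+2R_L$. For all $v$ we have $\tilde r^L_v\le(1+\eps)r^L(v)$. The lease \emph{charges} $v$ the amount $w(v)b(\tilde r^L_v,e^L_v)$.

These charges sum to at least $B^1_{u_L}(r^L)+z_L\ge\pi(u_L)$. For a wide lease, this is because the clients of $I_L$ have positive bids by \ref{q2}. For a narrow lease, the clients of $X_L\setminus I_L$ have weight at least $w(X_L)/2$. Per unit of weight, the charge of each exceeds its fine bid by at least $((1+2\eps)^p-(1+\eps)^p)R_L^p\ge\eps R_L^p$.

If $v$ is near an active lease $L$, then by \ref{q2} and \ref{q4}, $L$ is the last active lease that charges $v$ a positive amount. In this case set $\kappa_v=e^L_v$, and otherwise set $\kappa_v=r(v)$. Then \ref{p1} follows from \ref{q1}; if $Z=\emptyset$ in the last round, then $\kappa_v=\Phi$.

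Let $t(v)$ be the first active lease that charges $v$ a positive amount, and let $e_v=e^{t(v)}_v$ and $y_v=y^{t(v)}_v$. If there is none, let $t(v)$ be the current round and $e_v=y_v=0$. Writing $r^t$ for the radius function of round $t$, define
\[
a_v=w(v)\big(r^{t(v)}(v)^p+y_v-(\tau^p-1)e_v^p\big).
\]
Suppose that $L$ and then $L'$ charge $v$ positive amounts. Then $v$ is not near $L$, so $e^L_v\ge(1+\eps)d(v,s_L)\ge\tilde r^{L'}_v$. Likewise $e^L_v\ge\kappa_v$ for the last such $L$. Hence the charges of $v$ and $w(v)\kappa_v^p$ telescope to at most $a_v$, which proves \ref{p2}.

\medskip\noindent\textbf{Step 2. Bounding the total bids.}
From here on, the only property of the estimates that involves $x$ is $V_u\ge B^x_u-\sigma_u$. By \eqref{eq:estimate} it also holds with $x$ and $\sigma$ replaced by $0$, so one argument proves both forms of \ref{p3}. We claim that for every round $t$ so far, including the current one,
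\begin{equation}\label{eq:nobid}
B^x_o(r^t)\le f(o)+2\delta+\sigma_o.
\end{equation}
If $o$ was eligible in round $t$, this follows from the failed test, since raising $h^p$ by $\delta/n$ raises a total bid by at most $\delta$ and prices never decrease. Otherwise \ref{q3} gives $B^x_o(r^t)\le B^x_o(r^L)$ for an earlier round $L$, and we use induction. Furthermore, if $L$ is active and $o\in Q_L$, then
\begin{equation}\label{eq:bonus}
B^x_o(r^L)+z_L\le f(o)+2\delta+\sigma_o.
\end{equation}
For $z_L=0$ this is \eqref{eq:nobid}. Otherwise $z_L$ was the least excess in $Q_L$ at the last purchase of $L$, so $V^L_o+z_L\le f(o)+\delta$.

\medskip\noindent\textbf{Step 3. Averaging over rounds.}
Fix $o$. Let $t^*$ be the first active lease that $o$ is near, or the current round if there is none. Split each client $v$ into two copies $j$. One has weight $w(v)x_{vo}$ and $d_j=\hat d(v,o)$, and the other has weight $w(v)(1-x_{vo})$ and $d_j=\bar d(v,o)$. Put $\phi_j=a_v/w(v)-\rho'd_j^p$. The left side of \ref{p3} is the weighted sum of the $\phi_j^+$, and $B^x_o(r^t)$ is the weighted sum of the $b(r^t(v),d_j)$.

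Call a copy of $v$ \emph{special} if $t(v)$ is a wide lease $L$ with $v\in I_L$ and $o\in Q_L$. In that case $L=t^*$ by \ref{q4}. Let $J$ be the set of the other copies with $\phi_j>0$. For $j\in J$, either $y_v=0$ or $d(v,o)>R_{t(v)}$. So $y_v\le\eps d_j^p$, and
\[
0<\phi_j\le r^{t(v)}(v)^p-(\tau^p-1)e_v^p-\rho d_j^p.
\]
If $t(v)$ precedes $t^*$, give $j$ the index $t(v)$ and put $e_j=e_v$. Otherwise give it the index $t^*$ and put $e_j=0$; here $r^{t(v)}(v)\le r^{t^*}(v)$, by \ref{q3} if $t(v)\neq t^*$. For the indices $t$ that occur, in order of time, put $E_t=r^t(o)$ and $r_{jt}=r^t(v)$.

Conditions (a) and (c) of Lemma~\ref{lem:average} hold, with $\psi_j\ge\phi_j$. If the index of $j$ is a lease $L$ before $t^*$, then $o$ is not near $L$. The triangle inequality, together with \ref{q1} when $L$ is wide, gives
\begin{equation}\label{eq:gap}
d_j+e_j\ge(1+\eps)d(o,s_L).
\end{equation}
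This implies (b), since $s_L$ stays in $Z$. Take $\lambda$ from the lemma, or put all weight on $t^*$ if $J=\emptyset$. If there are no special copies, \ref{p3} now follows from \eqref{eq:nobid}.

Otherwise $t^*$ is a lease with data $s,G,R$, and $o\in Q_{t^*}$. Let $j$ be a special copy of $v$. Then $\phi_j^+\le b(r^{t^*}(v),d_j)+y_v$. For an earlier index $L$, the first conclusion of Lemma~\ref{lem:average} and \eqref{eq:gap} give $E_L>(1+\eps)d(o,s_L)$. Since $d(s,s_L)\ge10G$ and $d(v,o)\le3R$,
\[
r^L(v)\ge(1+\eps)(10G-2R)-3R\ge10G+2R\ge\tilde r^{t^*}_v,
\]
and so $\phi_j^+\le b(r^L(v),d_j)$. Thus the left side of \ref{p3} is at most $\sum_t\lambda_tB^x_o(r^t)+\lambda_{t^*}z_{t^*}$, where $\lambda_{t^*}=0$ if $t^*$ received no weight. Apply \eqref{eq:nobid} and \eqref{eq:bonus}.
\end{proof}

\subsection{Bounding the running time}
\begin{lemma}\label{lem:time}
For every $x$, Algorithm~\ref{alg:auction} runs in $\tO(nk)$ time.
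\end{lemma}
\begin{proof}
We first bound the prices. Let $O$ be an optimal solution. In any round, sum the second form of \ref{p3} over $o\in O$, and use \ref{p2} and $f(O)\le\pi(S)$. This gives
\[
\sum_vw(v)\kappa_v^p\le\rho'\Gamma^p\opt+2k\delta=\tO(k\delta).
\]
Suppose that the round creates $L$, and put $W_L=w(X_L)\,r^L(s_L)^p$. By \ref{q4}, \ref{p1} and \ref{q2}, every $v\in X_L$ has $\kappa_v\ge\frac23r^L(s_L)$. Hence $W_L=\tO(k\delta)$. By \ref{q2}, $V^L_u\le2^pW_L$ on the menu, and the allowance is $\Theta(W_L)$. So $L$ pays $O(W_L)$ in each purchase. It follows that all prices are $\tO(k\delta)$, that each price changes $\tO(k)$ times, and that there are $\tO(k^2)$ purchases.

Next we count rounds. The first excess of a lease is at most $0$. An evicted lease acts immediately and can consider the facility it just lost. By Lemma~\ref{lem:prices}, its least excess is then at most $2\delta$ more than at its previous purchase. So a lease $L$ that ends has made $\Omega(W_L/\delta)$ purchases. Consider the potential $\sum_{u\in S}\mathcal H(\pi(u)/\delta)$, where $\mathcal H(i)=1+\frac12+\dots+\frac1i$. A purchase at price $z$ raises it by $\delta/z$. The purchases of a lease that ends therefore raise it by $\Omega(1)$ in total. The potential is $\tO(k)$, and at most $k$ leases are active at the start of a round. Hence there are $\tO(k)$ rounds.

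Each client keeps its distances to $Z$ in a heap, and each facility counts the leases that make it ineligible. Creating or ending a lease then takes $\tO(n)$ time, as do the $O(\log(n\Phi))$ tests of a round. Each lease keeps its menu in a heap keyed by the last computed excess. To find the least excess, it recomputes the top key and reinserts it until the top key is current. This is correct because excesses never decrease. Each reinsertion is due to a change in the price of that facility, and active menus are disjoint. So there are $\tO(nk)$ reinsertions in total.
\end{proof}

\subsection{Learning the sampling weights}\label{sec:learn}
A large $x_{vu}$ gives the better cost $c_{vu}$ in \ref{p3}, but it also increases the error $\sigma_u$. We would like $x_{vu}$ to be large just when $u$ serves $v$ in an optimal solution. A separate multiplicative update for each pair does almost as well on average.

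Let $\omega_0=\delta/(\rho'n(\Gamma\Phi)^p)<1/e$, so that $\omega_0\sum_v\bar c_{vu}\le\delta$ for every $u$. Start with $\omega_{vu}=\omega_0$ and run the auction $T=\lceil\eta^{-2}\ln(1/\omega_0)\rceil=\tO(1)$ times. Each run starts afresh and uses $x_{vu}=\omega_{vu}/(1+\omega_{vu})$. After it, compute the numbers $a_v$ of its last round and set
\[
g_{vu}=\frac{(a_v-c_{vu})^+-(a_v-\bar c_{vu})^+}{\bar c_{vu}}-\eta\in[-1,1],\qquad\omega_{vu}\leftarrow\omega_{vu}(1+\eta g_{vu}),
\]
where $0/0=0$. We write $\avg$ for the average over the $T$ runs.

\begin{lemma}\label{lem:regret}
For every pair $(v,u)$, $\ \avg(x_{vu}g_{vu})\ge\max\{0,\avg(g_{vu})-2\eta\}-\omega_0$.
\end{lemma}
\begin{proof}
Drop the subscripts, and let $\omega$ be the final weight. Each update multiplies $1+\omega$ by $1+\eta xg$, so $\eta T\avg(xg)\ge\ln(1+\omega)-\omega_0$. Also $\ln(1+\omega)\ge\max\{0,\ln\omega\}$. From $\ln(1+\eta g)\ge\eta g-\eta^2$ and $\ln\omega_0\ge-\eta^2T$, we get $\ln\omega\ge\eta T(\avg(g)-2\eta)$. Divide by $\eta T\ge1$.
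\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the definitions of $g$ and $\sigma$, in each run \ref{p3} reads
\[
\sum_v\Big((a_v-\bar c_{vo})^++\bar c_{vo}x_{vo}g_{vo}\Big)\le f(o)+2\delta.
\]
Let $O$ be optimal, and let $o(v)\in O$ serve $v$. By Lemma~\ref{lem:regret}, the average of the term of $v$ is always at least $-\omega_0\bar c_{vo}$. It is also at least $\avg(a_v)-c_{vo}-3\eta\bar c_{vo}-\omega_0\bar c_{vo}$, and we use this bound when $o=o(v)$. Summing over $o\in O$,
\[
\avg\Big(\sum_va_v-f(O)\Big)\le\sum_v\big(c_{v,o(v)}+3\eta\bar c_{v,o(v)}\big)+3k\delta\le\big(\rho'(1+3\eps)^p+3\eps\rho'+3\eps\big)\opt.
\]
By \ref{p1}, \ref{p2} and Lemma~\ref{lem:prices}, each run has $\cost(C)\le(1+\eps)^p(\sum_va_v-f(O))$. So the best run costs at most $(1+O(\eps))\rho\cdot\opt$, and Lemma~\ref{lem:coreset} transfers this bound to the original instance.

There are $\tO(1)$ guesses of $U$ and $\tO(1)$ runs for each. A run, with its preprocessing and update, takes $\tO(nk)$ time. We abandon a guess if one of its runs exceeds the bound of Lemma~\ref{lem:time}. We return the cheapest feasible set found, or an arbitrary feasible set if there is none.
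\end{proof}

\section*{Conclusion}
Range constraints on the centers add only polylogarithmic factors to the $\Theta(nk)$ time needed for constant factor metric clustering. These factors are large in our algorithm, and their degree grows with $p$. We also do not know that our ratios are tight: for fair range $k$-median, the gap between $1+2/e$ and $12/5$ remains open.

\appendix
\section{Omitted Proof of Section~\ref{sec:auction}}\label{sec:omitted}
We prove Lemma~\ref{lem:average}. Notation introduced here is local to this appendix, and all decimals are exact.

First, $r_j>e_j+2d_j$. For $p=1$ this is immediate from $\psi_j>0$. For $p=2$, Cauchy--Schwarz gives $(e_j+2d_j)^2\le\frac{13}{15}(3e_j^2+\frac{15}2d_j^2)<r_j^2$. For other $p$, both $e_j$ and $d_j$ are at most $r_j/\tau<r_j/3$. By (a), $E_{i(j)}\ge r_j-d_j>d_j+e_j$, which is the first conclusion. With (b), it gives $E_1>\dots>E_q>E_{q+1}:=0$. It remains to construct $\lambda$.

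\subsection{Exponents other than one and two}
Put $\lambda_1=1$ and fix $j$ with $i(j)=1$. Let $l\in J$ have a later index. Then $r_l\le d_l+d_j+e_j\le(r_l+2r_j)/\tau$, so $r_j\ge\frac{\tau-1}2r_l$. Since $\tau^2=4\tau+1$,
\[
r_{l1}\ge r_j-d_j-d_l\ge\frac{(\tau-1)r_j-r_l}{\tau}\ge\frac{(\tau-1)^2-2}{2\tau}\,r_l=r_l.
\]
Thus every $l\in J$ has $\psi_l\le b(r_l,d_l)\le b(r_{l1},d_l)$.

\subsection{Constructing the weights for $k$-median and $k$-means}
Now $\tau=2$. Let $\gamma=\rho-2^p$ and define
\begin{gather*}
A(y,d)=(y+d)^p-(2d)^p,\qquad H(y,d)=b((y-d)^+,d),\\
\Psi_i(\theta,d)=(1-\theta)A(E_i,d)-\gamma d^p-(2^p-1)\big((E_{i+1}-d)^+\big)^p.
\end{gather*}
Let $j$ have index $i$, and put $d=d_j$. By (a) and (c), $\gamma d^p<b(r_j,d)\le A(E_i,d)$ and $b(r_{ji'},d)\ge H(E_{i'},d)$. By (b), $\psi_j\le b(r_j,d)-\gamma d^p-(2^p-1)((E_{i+1}-d)^+)^p$. So it suffices to show, for all $i$ and all $d\ge0$ with $A(E_i,d)>\gamma d^p$, that
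\begin{equation}\label{eq:goal}
\Psi_i(\lambda_i,d)\le\sum_{i'\ne i}\lambda_{i'}H(E_{i'},d).
\end{equation}

We will choose \emph{quotas} $\theta_i\in[0,1]$ for $i<q$. Let $i^*$ be the first index with $\theta_1+\dots+\theta_{i^*}\ge1$, or $q$ if there is none. Set $\lambda_i=\theta_i$ for $i<i^*$ and give the remaining weight to $i^*$. The quotas will be chosen so that \eqref{eq:goal} holds for $i<i^*$.

For $i\ge i^*$ we have $1-\lambda_i=\sum_{i'<i}\lambda_{i'}$. Put $y_0=E_i$, and let $y_1<\dots<y_N$ be the values $E_{i'}$ with $i'<i$ and $\lambda_{i'}>0$. Let $\mu_1,\dots,\mu_N$ be their weights, each of which is at most its quota, and let $g_t=y_t-y_{t-1}$. Then \eqref{eq:goal} follows from
\begin{equation}\label{eq:loss}
\sum_{t=1}^N\mu_t\big(A(y_0,d)-H(y_t,d)\big)\le\gamma d^p.
\end{equation}

\subsection{The case $p=2$}
Here $\gamma=7/2$. For all $y,d\ge0$ we have $A(y,d)\le\frac43y^2$ and $\frac72d^2+3((y-d)^+)^2\ge\frac{21}{13}y^2$. Note that $1.21\cdot\frac43<\frac{21}{13}$. Every index has some $\psi_j>0$, so $E_i>1.1E_{i+1}$. The quota $\theta_i=1-1.21E_{i+1}^2/E_i^2$ is therefore positive, and it gives $\Psi_i(\theta_i,d)\le0$.

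It remains to prove \eqref{eq:loss}, which is trivial for $d=0$. Otherwise scale so that $2d=15$. From $(y_0+d)^2>\frac{15}2d^2$ we get $y_0>\frac53d=12.5$. Put $c_t=y_0+15-y_t$. Then
\[
A(y_0,d)-H(y_t,d)\le(y_0+d)^2-(y_t-d)^2=(y_0+y_t)c_t.
\]
Discard the terms with $c_t\le0$, and let $N$ count the rest. For $s\ge0$,
\[
3(1-1.08s)-(1-1.21s^2)(1+s)=1.21(s-0.8)^2(s+2.6)+0.0192(s-0.7)\ge0,
\]
because for $s<0.7$ the first term exceeds $0.03$. Taking $s=y_{t-1}/y_t$ gives
\[
\mu_t(y_0+y_t)\le(1-1.21s^2)(1+s)y_t\le3(g_t-0.08y_{t-1})\le3(g_t-1).
\]
Set $g_{N+1}=c_N$. Then $\sum_{t\le N+1}g_t=15$ and $c_t=\sum_{t'>t}g_{t'}$. For $g\ge0$ we have $\frac12g^2+(t-1)g\ge5g-\frac12((6-t)^+)^2$. Hence
\[
\sum_{t=1}^N(g_t-1)c_t=\frac{225}2-\sum_{t=1}^{N+1}\Big(\frac{g_t^2}2+(t-1)g_t\Big)\le\frac{225}2-75+\frac{55}2=65.
\]
The left side of \eqref{eq:loss} is at most $195$, and the right side is $196.875$.

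\subsection{The case $p=1$}
Here $\gamma=0.4$, $A(y,d)=y-d$ and $H(y,d)=(y-3d)^+$. Write $\Delta_i=E_i-E_{i+1}$.

\medskip\noindent\textbf{Step 1. Choosing the quotas.}
Let the \emph{anchor} $a$ be the first index with $E_a\ge\frac{15}{17}E_1$ and $\Delta_a>\frac2{17}E_1$, or $a=1$ if there is none. Put $d_0=E_a/3$. Call $i\ne a$ \emph{large} if $\Delta_i>\gamma d_0=\frac2{15}E_a$. Then
\begin{equation}\label{eq:anchor}
E_i\le\tfrac{15}{17}E_a\quad\text{for every large }i.
\end{equation}
Indeed, suppose that $a$ satisfies the two conditions. Then $i<a$ has $\Delta_i\le\frac2{17}E_1\le\frac2{15}E_a$ and is not large, while $i>a$ has $E_i\le E_a-\Delta_a\le\frac{15}{17}E_a$. If no index satisfies both conditions, then a large index satisfies the second and so fails the first.

For $0\le d\le E_{i+1}$ we have $\Psi_i(\theta,d)=(E_i-d)(\varphi_i(d)-\theta)$, where
\[
\varphi_i(d)=\frac{\Delta_i-\gamma d}{E_i-d}\le1.
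\]
The function $\varphi_i$ is monotone, and it is nonincreasing if $\Delta_i\le\gamma E_i$. As a function of $d$, $\Psi_i(\theta,d)$ has slope $\theta-\gamma$ up to $E_{i+1}$ and slope $\theta-\gamma-1$ after it. Set
\[
\theta_i=\begin{cases}\max\{\frac2{15},\varphi_i(0),\varphi_i(E_{i+1})\}&\text{if }i=a,\\
\max\{\varphi_i(\min\{d_0,E_{i+1}\}),\varphi_i(E_{i+1})\}&\text{if $i$ is large,}\\
0&\text{otherwise.}\end{cases}
\]
Then $\Psi_a(\theta_a,d)\le0$, and $\Psi_i(\theta_i,d)\le\gamma(d_0-d)^+=\frac2{15}H(E_a,d)$ for $i\ne a$. All quotas before the anchor are zero, so $\lambda_a\ge\frac2{15}$. This proves \eqref{eq:goal} for $i<i^*$.

\medskip\noindent\textbf{Step 2. Reducing \eqref{eq:loss} to a breakpoint.}
Assume $N\ge1$. Then $y_N=E_a$, and $y_1,\dots,y_{N-1}$ belong to large indices. Both sides of \eqref{eq:loss} are piecewise linear in $d\in[0,y_0/1.4]$. The inequality holds at $d=0$ because $y_t>y_0$, and at $d=y_0/1.4$ because $\sum_t\mu_t\le1$. So we only need to check the interior breakpoints $d=y_h/3$. Scale so that $d=1$ and $y_h=3$. Then $1.4<y_0<3$ and $d_0\ge1$.

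We have $g_t>0.4$ for $t<N$. Using the monotonicity of $\varphi$, and enlarging each gap to $g_t$, the quotas give
\begin{equation}\label{eq:quota}
\mu_t\le\max\Big\{\frac{g_t-0.4}{y_t-1},\,1-\frac{0.4y_{t-1}}{g_t}\Big\}\ \ (t<N),\qquad
\mu_N\le\max\Big\{\frac2{15},\,\frac{g_N}{y_N},\,1-\frac{0.4y_{N-1}}{g_N}\Big\}.
\end{equation}
Put $c=y_0-1\in(0.4,2)$ and $c_t=y_0+2-y_t$, so that $c_h=c$. We must show that
\begin{equation}\label{eq:median}
c\sum_{t\le h}\mu_t+\sum_{t>h}\mu_tc_t\le0.4.
\end{equation}

\medskip\noindent\textbf{Step 3. The terms with $t>h$.}
Only terms with $c_t>0$ matter. They have $3\le y_{t-1}<y_t<5$, so $g_t\le0.4y_t$, and the last entry of each maximum in \eqref{eq:quota} can be dropped.

For $t<N$ this gives $\mu_t\le(g_t-0.4)/2$. Since $c_t\le2-g_t$ and $g_t^2-(3g_t-2)(2-g_t)=4(g_t-1)^2$, we have $(3g_t-2)c_t\le g_t^2$. As $c_{t-1}=c_t+g_t$, this yields $\mu_tc_t\le(c_{t-1}^2-c_t^2)/10$.

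For $t=N$, \eqref{eq:anchor} gives $g_N\ge\frac2{15}y_{N-1}\ge0.4$. So $\mu_N\le g_N/3$ and $\mu_Nc_N\le c_{N-1}^2/12$. Telescoping, the second sum in \eqref{eq:median} is at most $c^2/10$. It is empty if $h=N$.

\medskip\noindent\textbf{Step 4. The terms with $t\le h$.}
Let $\xi(y)=\frac13(1.8-y)^+$. For $y\ge1.4$ and $g>0$,
\begin{equation}\label{eq:linear}
\max\Big\{\frac{(g-0.4)^+}{g+y-1},\,1-\frac{0.4y}g\Big\}\le0.4g+\xi(y).
\end{equation}
To see this, note that the left side is nonincreasing in $y$. So it is enough to bound it by $0.4g$ at $y=1.6$ and by $0.4g+\frac1{15}$ at $y=1.4$. By the AM--GM inequality, these bounds reduce to $2\sqrt{0.4}\ge1.24$ and $2\sqrt{0.32}\ge1.16-\frac1{15}$ for the first entry, and to $0.8\sqrt{1.6}\ge1$ and $0.8\sqrt{1.4}\ge\frac{14}{15}$ for the second. All four hold.

Hence $\mu_t\le0.4g_t+\xi(y_{t-1})$ for $t<h$. For $t=h$ there are two cases.
\begin{itemize}[leftmargin=*]
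\item \textbf{$h=N$.} If $g_N\ge\frac13$, then \eqref{eq:quota} and \eqref{eq:linear} give the same bound for $\mu_h$. If $g_N<\frac13$, then $N=1$ by \eqref{eq:anchor}, and $\mu_1\le\frac2{15}$. In that case \eqref{eq:median} holds because $c<2$.
\item \textbf{$h<N$.} Since $y_h=3$, the two entries in \eqref{eq:quota} are $(g_h-0.4)/2$ and $1.4-1.2/g_h$. The second lies below its tangent at $g_h=1.2$, which is $(g_h-0.4)/2+(g_h-1.2)/3$. Using $g_h\le2-c$,
\[
\mu_h\le(g_h-0.4)/2+\xi(y_{h-1})\le0.4g_h+\xi(y_{h-1})-c/10.
\]
In \eqref{eq:median}, the last term cancels the $c^2/10$ from Step~3.
\end{itemize}
If $h\ge2$, then $y_1>y_0+0.4>1.8$. So among the values $\xi(y_{t-1})$, only $\xi(y_0)$ can be positive. Since $\sum_{t\le h}g_t=2-c$, the left side of \eqref{eq:median} is at most
\[
0.4c(2-c)+\tfrac13c(0.8-c)^+=0.4-0.4(1-c)^2+\tfrac13c(0.8-c)^+.
\]
This is at most $0.4$, because $0.4(1-c)^2-\frac13c(0.8-c)=\frac1{15}(11c^2-16c+6)>0$. This completes the proof of Lemma~\ref{lem:average}.\qed

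\end{document}
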